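# One Job Length Is the Limit: Additive Approximation of the Material Consumption Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Material Consumption Scheduling Problem, jobs on a single machine consume a non-renewable resource that is delivered at known dates, and the makespan is to be minimized. With one resource, a simple sorting rule gives a makespan below $\mathrm{OPT}+p_{\max}$, where $p_{\max}$ is the largest processing time. We ask whether an efficient algorithm can do better when the number of supply dates is part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $\mathrm{OPT}+(1-\varepsilon)p_{\max}$ for any fixed $\varepsilon>0$. This holds even for unary encoding and almost identical jobs. If processing times are proportional to resource requirements, then we achieve $\mathrm{OPT}+p_{\max}/2$ in fixed-parameter time with respect to the largest requirement. In the same setting, $\mathrm{OPT}+p_{\max}/9$ is out of reach unless $\mathrm{FPT}=\mathrm{W}[1]$.

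## 1 Introduction

A workshop has two orders. The first takes 10 hours and needs 9 units of material, and the second takes 8 hours and needs 8 units. There are 8 units in stock, and 9 more arrive after 8 hours. It is tempting to begin with the order that yields the most work per unit of material. The workshop then waits 8 hours for the delivery, whereas the opposite sequence needs no waiting at all. So the rule of thumb wastes almost the length of a job. It never wastes more, however many orders and deliveries there are. Can a better algorithm reliably save a part of this time?

We study this question for the following problem, denoted by $1|\mathrm{nr}=1|C_{\max}$.

> **Material Consumption Scheduling Problem (one resource)**
>
> **Input:** A set $\mathcal J$ of $n$ jobs with positive integer processing times $p_j$ and requirements $a_j$, integer dates $0=u_1<\dots<u_q$, and the integer amounts $b_\ell$ supplied in total up to each date $u_\ell$, where $b_q\ge\sum_j a_j$.
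>
> **Task:** Schedule the jobs on one machine without preemption so as to minimize the makespan. At every time, the jobs started so far may require at most the amount supplied so far.

An algorithm has *additive error* $E$ if it always returns a feasible schedule of makespan at most $\mathrm{OPT}+E$. All schedules have the same total processing time, so the additive error is exactly the avoidable idle time.

**Related Work.** The problem goes back to Carlier [4] and Słowiński [19]. Grigoriev et al. [9] gave 2-approximations. Györgyi and Kis gave approximation schemes for a constant number of supply dates [11], for proportional jobs [12], and for parallel machines [13]. These algorithms may lose a fixed fraction of $\mathrm{OPT}$, which on long instances is much more than $p_{\max}$.

Bentert et al. [2] began the parameterized analysis. They showed that jobs of equal length can be scheduled optimally in polynomial time, and that the proportional case $p_j=ca_j$ is strongly NP-hard. They also gave an XP algorithm for the largest requirement $a_{\max}$, and they asked about exact algorithms for the parameters $a_{\max}$, $p_{\max}$, their combination, and the number of job types. We are not aware of earlier work on the best additive error for an unbounded number of supply dates.

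For load balancing on identical machines, the greedy error $p_{\max}$ can be reduced to $\varepsilon p_{\max}$, as shown by Buchem et al. [3]; see Jansen et al. [15] for efficient schemes. Makespan minimization on identical machines is also fixed-parameter tractable in $p_{\max}$ [17]. Newman et al. [18] approximate problems in which numbers must be ordered so as to control all prefix sums. In view of these results, one might expect an additive approximation scheme for our problem as well.

**Preliminaries and Notation.** We write $[k]=\{1,\dots,k\}$ and $|I|$ for the input length. For a set $S$ of jobs, $P(S)$ is its total processing time and $A(S)$ its total requirement, which we also call its *size*.

All idle time can be moved to the beginning of a schedule [2, Lemma 1]. A schedule is thus an order of the jobs together with a *delay* $g\ge0$, after which the jobs run without interruption. If $g^*$ is the smallest feasible delay, then $g^*$ is an integer and $\mathrm{OPT}=P(\mathcal J)+g^*$.

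A *checkpoint* is a pair $(u,b)$ of integers with $u\geq1$ and $0\le b<A(\mathcal J)$. It says that at most $b$ units are available before time $u$. A finite set of checkpoints describes the instance whose total supply up to time $t$ is the minimum of $A(\mathcal J)$ and all $b$ with $u>t$. Up to surplus supply, every instance arises in this way from its pairs $(u_\ell,b_{\ell-1})$.

**Lemma 1.** *An order is feasible with delay $g$ if and only if every checkpoint $(u,b)$ is met by some prefix $S$ of the order, meaning that $A(S)\le b$ and $P(S)\ge u-g$.*

*Proof.* Let $S$ be the longest prefix with $A(S)\le b$. The checkpoint is respected exactly if the next job, which starts at time $g+P(S)$, does not start before $u$. ∎

**Our Contributions.** Table 1 summarizes the results. Our main result, Theorem 1, shows that the constant 1 in the error of the sorting rule is optimal. The hard instances have almost identical jobs, although jobs of exactly equal length are easy. For proportional jobs, we show that fixed-parameter time suffices to halve the error but not to make it an arbitrarily small fraction of $p_{\max}$. These two bounds do not match.

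| Jobs | Running time | Achievable error | Unachievable error |
|---|---|---|---|
| arbitrary | polynomial | $p_{\max}-1$ (Proposition 1, folklore) | $(1-\varepsilon)p_{\max}$ unless $\mathrm P=\mathrm{NP}$ (Theorem 1) |
| $p_j=ca_j$ | $f(a_{\max})\cdot\lvert I\rvert^{O(1)}$ | $p_{\max}/2$ (Theorem 3) | $p_{\max}/9$ unless $\mathrm{FPT}=\mathrm W[1]$ (Theorem 2) |

*Table 1: Additive errors for one resource and an unbounded number of supply dates.*

## 2 Hardness of Additive Approximation

### 2.1 Arbitrary Jobs

We start from the result of Håstad [14], as derandomized by Zuckerman [20]: unless $\mathrm P=\mathrm{NP}$, the independence number of a $\nu$-vertex graph cannot be estimated in polynomial time within a factor $\nu^{1-\gamma}$, for any fixed $\gamma>0$. The following use of Ramsey's theorem is due to Chekuri and Khanna [5].

**Lemma 2.** *Fix $h\ge2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a graph $G$ and $k\in[\nu]$, accepts if $G$ has an independent set of size $k$ and rejects if every set of $k$ vertices contains a clique of size $h$.*

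*Proof.* Let $k$ be the largest accepted value and $\iota$ the independence number. Then $\iota\le k$, and some $k$ vertices contain no $h$-clique. The Erdős–Szekeres bound gives $k<\binom{h-1+\iota}{h-1}\le(2\iota)^h$. Hence $k/\iota\le2\nu^{1-1/h}$, contradicting the quoted result. ∎

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $1|\mathrm{nr}=1|C_{\max}$ distinguishes $g^*=0$ from $g^*>(1-\varepsilon)p_{\max}$. In particular, none has additive error $(1-\varepsilon)p_{\max}$. This holds even if all numbers are encoded in unary and all $p_j$ and $a_j$ lie within a factor $1+\varepsilon$ of each other.*

In the reduction, all jobs have length and size close to 1. Checkpoints about one unit apart then force a schedule to run one job per checkpoint, even if its delay is almost 1. They therefore dictate the average size over long stretches. The schedule can escape this only by getting ahead, that is, by doing more work with the same material.

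A first stage uses such checkpoints to impose linear inequalities on numbers $x_i$ that describe the jobs left over. In a second stage, $x_i$ bounds how far the schedule can get ahead at a test for vertex $i$. At least $k$ tests must be escaped, and each escape requires $x_i$ to exceed a small constant. The inequalities will forbid this for all vertices of a large clique.

#### Construction

Choose $\delta\le\varepsilon/7$ such that $1/\delta$ is an integer, and set $h=8/\delta$. Let $(G,k)$ be an instance as in Lemma 2, with vertex set $V=[\nu]$. Let $\mathcal C$ be the set of its $h$-cliques and $d=\nu+2|\mathcal C|$. Assign the indices in $[d]\setminus V$ to the cliques, giving two indices $z_C,z'_C$ to each $C\in\mathcal C$.

Call $y\in\{0,1\}^d$ *good* if it has exactly $k$ ones on $V$ and
$$y_{z_C}+y_{z'_C}=1,\qquad y_{z_C}+\sum_{i\in C}y_i=1\qquad\text{for all }C\in\mathcal C.$$
Every independent set of size $k$ extends to a good vector.

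We use the numbers
$$W=(h+3)d,\quad \lambda=\frac{2d+1}{\delta},\quad R=\frac{16W^2}{\delta},\quad N=d(\lambda+1),\quad T=1+(2R+3)|\mathcal C|.$$
Let $M$ be a large multiple of $2\lambda(d+1)$, and put
$$Q=2MW,\qquad \alpha=4\lambda/M,\qquad\eta=1/(RM).$$
We write $\mathrm{poly}$ for a quantity whose absolute value is bounded by a polynomial in $d$ that does not depend on $M$. We write $o(1)$ for $\mathrm{poly}/M$. A polynomially large $M$ makes all $o(1)$ terms below smaller than $\delta$.

Each job $j$ has an *offset* $\xi_j\in[0,2d+1]$ and a *round* $t_j\in[T]$. Its data are
$$a_j=1+\xi_j/\lambda,\qquad p_j=a_j+\alpha+\eta(T-t_j).$$
We call $\eta(T-t_j)$ its *bonus*. Note that $a_j\in[1,1+\delta]$ and $p_j\in[1,1+2\delta]$. All numbers in the construction have a polynomially bounded common denominator, by which we multiply at the end.

*Multisets of offsets.* For a function $f$ and a multiset $S$ of offsets, $f(S)$ denotes the sum of $f$ over $S$. We use the same notation for sets of jobs. Let $\phi_\theta(\xi)=\max\{\theta-\xi,0\}$.

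For $y\in\{0,1\}^d$, the multiset $H(y)$ contains, for each $i\in[d]$,

- $2M$ copies of $2i$ if $y_i=0$, and
- $M$ copies each of $2i-1$ and $2i+1$ if $y_i=1$.

The next definitions depend on a clique $C$, which we omit from the notation. Let $w_i=d+2$ for $i\in C\cup\{z_C\}$ and $w_i=2$ otherwise. Then $\sum_i w_i=W$, and every good $y$ satisfies
$$\sum_i w_iy_i=\omega:=d+2(k+|\mathcal C|)\le 3d.$$
Define
$$U=1-\sum_{i\in[d]}w_i\,(\phi_{2i-1}-2\phi_{2i}+\phi_{2i+1}).\tag{1}$$
This function is affine between consecutive integers. It equals $1$ at $0$ and at the odd integers, and $U(2i)=1-w_i$. In particular, $|U|\le d+1$.

For $c\in[2d]$, the *bundle* $B_c$ consists of $|U(c+1)|$ copies of $c$ and $|U(c)|$ copies of $c+1$. Its mean $\sigma_c$ is the zero of $U$ in $(c,c+1)$, and $U(B_c)=0$. Let $B$ consist of $2Q$ copies of every bundle. Obtain $\bar B$ from $B$ by replacing each offset with the mean of its bundle. Finally, let $\kappa=W-d-\omega\ge0$, and let $K$ consist of $Q$ copies of every bundle and $2M\kappa$ further copies of $1$. We have
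$$|B|=|\bar B|=8MW^2,\qquad |K|+2Md\le|B|.\tag{2}$$

**Lemma 3.** *If $y$ is good, then $H(y)+K=\sum_c r_cB_c$ for integers $0\le r_c\le 2Q$.*

*Proof.* Let $v_\xi$ be the multiplicity of $\xi$ in $H(y)$ after adding $2M\kappa$ copies of $1$. Put $s_c=\sum_{\xi\le c}U(\xi)v_\xi$. Since $U(H(y))=2M(d-W+\omega)=-2M\kappa$, we have $s_0=s_{2d+1}=0$. The negative summands add up to at least $-Q$, so $|s_c|\le Q$.

Set $r'_c=s_c/(U(c)\,|U(c+1)|)$. This is an integer, because $M$ divides $s_c$ and the denominator is $\pm1$ or $\pm(d+1)$. The signs of $U$ alternate on $[2d+1]$, so the multiplicity of $\xi$ in $\sum_c r'_cB_c$ is $(s_\xi-s_{\xi-1})/U(\xi)=v_\xi$. Take $r_c=r'_c+Q$. ∎

*First stage.* Each round has jobs and *slots*. A slot is just an offset, used to position a checkpoint. After round 1 come $2R+3$ rounds for each clique in turn.

| Round | Offsets of its jobs | Its slots |
|---|---|---|
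| round 1 | $H(\mathbf 0)+H(\mathbf 1)$ | $H(\mathbf 0)$ |
| opening round of $C$ | $K+\bar B$ | $\bar B$ |
| each of $2R+1$ copy rounds of $C$ | $\bar B$ | $\bar B$ |
| closing round of $C$ | $B$ | $\bar B$, then $K$ |

By (2), each round has at most $16MW^2=\delta/\eta$ jobs. To round $T$ we add the following *extra jobs*: $(\nu-k)N$ *clock jobs* of offset $0$, and $kd\lambda$ *fillers* of offset $1$. Note that $d\lambda$ fillers have total size $N$, as do $N$ clock jobs.

List the slots round by round, keeping equal slots of a round together in a *run*. The number of runs is $\mathrm{poly}$. Let $m$ be the number of slots. Let $\bar A_s$ be the sum of $1+\sigma/\lambda$ over the first $s$ slots $\sigma$, and let $\beta_s$ be the sum of the $s$ largest bonuses. For each $s\in[m]$ we create the checkpoint
$$(u,b)=(\bar A_s+\alpha s+\beta_s-2\delta,\ \ \bar A_s+\delta).\tag{3}$$

*Second stage.* Let $\beta$ be the sum of all bonuses. Let $N_i=N$ for $i\in V$ and $N_i=0$ otherwise. For $i\in[d]$, put
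$$\theta_i=1+\frac{2i}{\lambda},\qquad n_i=m+(2i-1)M,\qquad E_i=\bar A_m+\sum_{i'<i}(2M\theta_{i'}+N_{i'})+M\theta_i.$$
We create the checkpoints
$$(u,b)=(E_i+\ell+\alpha n_i+\beta,\ \ E_i+\ell),\qquad \ell=0,\dots,N_i.\tag{4}$$
This completes the construction, which takes polynomial time.

#### Correctness

**Lemma 4.** *If a good vector $y$ exists, then $g^*=0$.*

*Proof.* We put one job into each slot, in order. The *stock* after a round is the set of unused jobs from this and earlier rounds, not counting extra jobs.

In round 1, fill the run of slots $2i$ with the jobs of offset $2i$ if $y_i=1$. If $y_i=0$, fill it by alternating offsets $2i-1$ and $2i+1$. The stock is then $H(y)$.

Now suppose that the stock is $H(y)$ when the rounds of $C$ begin. By Lemma 3, the stock and the new jobs $K$ form $r_c$ copies of each bundle $B_c$.

- In the opening round, put these bundles one after another into the run $\sigma_c$, and complete the run with new jobs of offset $\sigma_c$. The stock now has $r_c|B_c|$ jobs of offset $\sigma_c$, for each $c$.
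- In each copy round, use the stock first and then new jobs. The offsets in the stock do not change.
- In the closing round, fill the run $\sigma_c$ with the stock and $2Q-r_c$ new bundles. The remaining new jobs have offsets $H(y)+K$. Filling the slots $K$ with jobs of the same offsets leaves the stock $H(y)$.

Consider the first $s$ jobs. Their size differs from $\bar A_s$ only inside a pair or a bundle, and there by at most $1/\lambda\le\delta$. If slot $s$ belongs to round $t$, then these jobs include all jobs of rounds up to $t-2$ and none of rounds after $t$. Compared with $\beta_s$, their bonus loses at most $\eta$ per job of round $t-1$, hence at most $\delta$. So they meet checkpoint (3).

After the last slot, the jobs used have size $\bar A_m$ and bonus $\beta$. For $i=1,\dots,d$ we continue as follows.

- If $y_i=0$, run $M$ jobs of offset $2i$, then $N_i$ clock jobs, then the other $M$ jobs of offset $2i$.
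- If $y_i=1$, run the $M$ jobs of offset $2i-1$, then fillers of total size $N_i$, then the $M$ jobs of offset $2i+1$.

This uses all remaining jobs, and index $i$ receives total size $2M\theta_i+N_i$ in both cases.

Consider a checkpoint $(u,b)$ from (4). If $y_i=0$, then some prefix has size exactly $b$ and at least $n_i$ jobs, so it meets the checkpoint. If $y_i=1$, then a prefix with at least $n_i$ jobs has size $E_i-M/\lambda$. Job sizes are below 2. Thus the longest prefix $S$ of size at most $b$ has $A(S)>b-2$ and $|S|\ge n_i+M/(2\lambda)$. As $\alpha M/(2\lambda)=2$, we get $P(S)\geq u$. ∎

**Lemma 5.** *If some order is feasible with delay $g\le1-5\delta$, then some $k$ vertices of $G$ contain no $h$-clique.*

*Proof.* Fix such an order, and let $\pi_s$ be its prefix of $s$ jobs.

*Step 1: the order follows the slots.* We claim that, for $0\le s\le m$,
$$-1+3\delta\le A(\pi_s)-\bar A_s\le\delta,\qquad \mathrm{bonus}(\pi_s)\ge\beta_s-1.\tag{5}$$
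This is clear for $s=0$. Assume it for $s-1$, and let $(u,b)$ be the $s$-th checkpoint (3). A prefix with fewer than $s$ jobs has processing time at most
$$\bar A_{s-1}+\delta+\alpha s+\beta_s\le u-1+3\delta<u-g.$$
A prefix with more than $s$ jobs has size at least
$$\bar A_{s-1}-1+3\delta+2\ge\bar A_s+2\delta>b.$$
Hence $\pi_s$ meets the checkpoint. So $A(\pi_s)\le\bar A_s+\delta$ and
$$A(\pi_s)+\mathrm{bonus}(\pi_s)\ge\bar A_s+\beta_s-1+3\delta.$$
Together with $\mathrm{bonus}(\pi_s)\le\beta_s$, this gives (5).

*Step 2: the numbers $x_i$.* Let $L_t$ be the multiset of slots of rounds up to $t$, and let $S_t=\pi_{|L_t|}$. Define
$$\Phi_t(\theta)=\frac{\phi_\theta(S_t)-\phi_\theta(L_t)}{M},\qquad x_i=1-\Phi_T(2i).$$
By (5), the offsets of the jobs placed in a run sum to within $\lambda$ of the sum of its slots. The function $\phi_\theta$ is convex and 1-Lipschitz, and the slots of a run are equal. By Jensen's inequality, each run thus contributes at least $-\lambda$ to $\phi_\theta(S_t)-\phi_\theta(L_t)$. Therefore
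$$-o(1)\le\Phi_t(\theta)\le\Phi_T(\theta)+o(1)\qquad\text{for all }t\text{ and }\theta.\tag{6}$$

Let $J_t$ be the set of jobs of rounds up to $t$, without extra jobs. If $f$ is affine between consecutive integers, then $f(B)=f(\bar B)$. The table of rounds now gives
$$f(J_t)-f(L_t)=\begin{cases}f(H(\mathbf 1))+f(K)&\text{if $t$ is a copy round of $C$,}\\ f(H(\mathbf 1))&\text{if }t=T.\end{cases}\tag{7}$$

*Step 3: one inequality for each clique.* Fix $C$, and let $t$ be the middle one of its copy rounds. By (2) and (7), $|J_t|-|S_t|=2Md+|K|\le|\bar B|$. So we obtain a set $S^*$ of $|S_t|$ jobs with largest total bonus by deleting jobs of round $t$ from $J_t$. By (5),
$$\eta\sum_{j\in S_t\triangle S^*}|t_j-t|=\mathrm{bonus}(S^*)-\mathrm{bonus}(S_t)\le1.$$
Since $1/\eta=RM$, at most $M$ jobs of $S_t\triangle S^*$ lie outside the copy rounds of $C$. The function $U$ vanishes on all jobs of these copy rounds. Hence $U(S_t)\ge U(J_t)-(d+1)M$. Moreover, $U(H(\mathbf 1))+U(K)=2M(d+\kappa)=2M(W-\omega)$. By (7),
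$$U(S_t)-U(L_t)\ge2M(W-\omega)-(d+1)M.$$
On the other hand, (1), (6), and $|S_t|=|L_t|$ give
$$\begin{aligned}U(S_t)-U(L_t)&=M\sum_iw_i\bigl(2\Phi_t(2i)-\Phi_t(2i-1)-\Phi_t(2i+1)\bigr)\\&\le2M\Bigl(W-\sum_iw_ix_i+o(1)\Bigr).\end{aligned}$$
Combining the two bounds yields
$$\sum_iw_ix_i\le\omega+\frac{d+1}2+o(1)\le4d+o(1).\tag{8}$$

*Step 4: the second stage.* Let $(u,b)$ be a checkpoint (4) for index $i$, and let $S$ be the longest prefix of size at most $b$. By (5), $S\supseteq S_T$. Write $S'=S\setminus S_T$. By (5) and the definition of $E_i$,
$$A(S')\le2M\sum_{i'<i}\theta_{i'}+M\theta_i+\mathrm{poly}.$$
The number of extra jobs is $\mathrm{poly}$, so (7) gives
$$\begin{aligned}\theta_i|S'|-A(S')&\le\frac1\lambda\,\phi_{2i}(\mathcal J\setminus S_T)
=\frac1\lambda\bigl(\phi_{2i}(H(\mathbf 1))-M\Phi_T(2i)\bigr)+\mathrm{poly}\\
&=2M\sum_{i'<i}(\theta_i-\theta_{i'})+\frac{Mx_i}\lambda+\mathrm{poly}.\end{aligned}$$
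Adding these bounds shows $|S|\le n_i+Mx_i/(\lambda\theta_i)+\mathrm{poly}$. The prefix $S$ meets the checkpoint, so $u-g\le P(S)\le A(S)+\alpha|S|+\beta$. It follows that
$$0\le b-A(S)\le g+\alpha(|S|-n_i)\le g+4x_i/\theta_i+o(1).\tag{9}$$
In particular, $x_i\ge-1$ for every $i\in[d]$.

Suppose that $i\in V$ and $x_i\le\delta$. By (9), each of the intervals $(E_i+\ell-1,E_i+\ell]$, for $0\le\ell\le N$, contains the size of a prefix. Job sizes are at least 1, so these prefixes are consecutive. Between the first and the last of them lie $N$ jobs of total size less than $N+1$. Their offsets sum to less than $\lambda$, and every nonzero offset is at least 1. So more than $N-\lambda$ of them are clock jobs.

These groups of jobs are disjoint for different vertices $i$. Since $(\nu-k+1)(N-\lambda)>(\nu-k)N$, there are clock jobs for at most $\nu-k$ such vertices. Hence at least $k$ vertices satisfy $x_i>\delta$.

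If these vertices contained a clique $C\in\mathcal C$, then its weights would satisfy
$$\sum_iw_ix_i\ge(d+2)h\delta-(d+2)-2d=5d+14,$$
contradicting (8). ∎

*Proof of Theorem 1.* If $G$ has an independent set of size $k$, then $g^*=0$ by Lemma 4. If every $k$ vertices contain an $h$-clique, then Lemma 5 gives
$$g^*>1-5\delta\ge(1-7\delta)(1+2\delta)\ge(1-\varepsilon)p_{\max}.$$
Scaling to integers preserves this gap and leaves all numbers polynomially bounded. Lemma 2 completes the proof. ∎

### 2.2 Proportional Jobs

The previous reduction relies on jobs that differ in their ratio $p_j/a_j$, and its numbers grow with the graph. We now show that a smaller gap persists for proportional jobs with small numbers.

We reduce from Multidimensional Subset Sum. Given vectors $v^1,\dots,v^m,t\in\mathbb N^k$, this problem asks whether $\sum_{j\in I}v^j=t$ for some $I\subseteq[m]$. It is W[1]-hard parameterized by $k$, even for unary encoding [7, 8].

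**Theorem 2.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm for $1|\mathrm{nr}=1,\,p_j=a_j|C_{\max}$ with running time $f(a_{\max})\cdot|I|^{O(1)}$ distinguishes $g^*=0$ from $g^*>p_{\max}/9$, even if all numbers are encoded in unary.*

*Proof.* Let $s=\sum_jv^j$. We may assume that $t\le s$ and that no $v^j$ is zero. Set $B=20k$, and let $M$ be a sufficiently large constant multiple of $mk^3$. We create the following jobs:

- $3m$ jobs of size $6B$ and $3m$ jobs of size $7B$;
- for each $i\in[k]$, $2Mt_i$ jobs of size $7B+i$;
- for each $i\in[k]$, $M(s_i-t_i)$ jobs of each of the sizes $6B+i$ and $8B+i$.

Thus $a_{\max}\le161k$.

Divide $[0,A(\mathcal J)]$ into $m$ consecutive blocks. Block $j$ contains *marks* $\mu_0<\dots<\mu_{z+1}$, where $z=4M\|v^j\|_1$. It begins $18B$ before the first mark and ends $18B$ after the last. The gaps between the marks are as follows. For $i=1,\dots,k$ in turn, the pattern
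$$3B,\quad3B+i,\quad4B,\quad4B+i$$
is repeated $Mv^j_i$ times, and then comes a final gap $3B$. The block lengths add up to $39Bm+\sum_iMs_i(14B+2i)=A(\mathcal J)$. For every two consecutive marks of a block, we create the checkpoint $(\mu_r,\mu_{r+1})$. It requires a prefix sum of the job sizes to lie in $[\mu_r-g,\mu_{r+1}]$.

For $I\subseteq[m]$, define a *model sequence* of job sizes.

- In a block $j\notin I$, it takes three steps of size $6B$, visits all even marks, and ends with three steps of size $7B$. Each pattern contributes the sizes $6B+i$ and $8B+i$.
- In a block $j\in I$, it takes three steps of size $7B$, visits all odd marks, and ends with three steps of size $6B$. Each pattern contributes the size $7B+i$ twice.

This sequence meets all checkpoints with delay 0. If $\sum_{j\in I}v^j=t$, then it uses exactly our jobs, so $g^*=0$. For every $I$, it has the same multiset of remainders modulo $B$ as our jobs.

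Conversely, consider an order that is feasible with delay $g\le p_{\max}/9<B-2k$. Fix a block, and let $x\in(\mu_{r-1},\mu_r]$ be a prefix sum, where $2\le r\le z$. We claim that $x\ge\mu_r-g$. Otherwise, the checkpoints give a prefix sum in $[\mu_{r-2}-g,\mu_{r-1}]$ before $x$ and one in $[\mu_r-g,\mu_{r+1}]$ after $x$. Then two jobs fit into an interval of length at most $11B+2k+g<12B$, which is impossible.

If $r\le z-2$, then the next prefix sum is at least $\mu_r-g+6B>\mu_{r+1}$. It is at most $\mu_{r+2}$, because $[\mu_{r+1}-g,\mu_{r+2}]$ lies to the right of $x$ and contains a prefix sum. So, apart from $O(1)$ jobs at the ends of the block, the order follows the marks of one parity and stays at most $g$ below them. Let $I$ be the set of blocks in which this parity is odd.

Match each job that follows the marks with the corresponding step of the model sequence for $I$. Match the other $O(m)$ jobs with the other steps arbitrarily. Let $\rho_j$ and $\rho'_j$ be the remainders modulo $B$ of job $j$ and of its partner.

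A job that follows the marks differs from its partner by at most $g<B-k$, so the difference equals $\rho_j-\rho'_j$. Within a block, those of these jobs with a given value of $\rho'_j$ are consecutive. Their differences therefore sum to at most $g$ in absolute value. Since $\sum_j\rho_j^2=\sum_j(\rho'_j)^2$, we get
$$\sum_j(\rho_j-\rho'_j)^2=2\sum_j\rho'_j(\rho'_j-\rho_j)\le2mk^2g+O(mk^2)=O(mk^3).$$
Thus all but $O(mk^3)$ jobs have the same size as their partners. Counting the size $7B+i$ gives
$$2M\Bigl|t_i-\sum_{j\in I}v^j_i\Bigr|=O(mk^3),$$
with a constant independent of $M$. By the choice of $M$, we conclude that $\sum_{j\in I}v^j=t$. ∎

The construction has at most $3k+2$ job types and $p_{\max}=a_{\max}$. So the gap holds for each of the parameterizations from [2] mentioned in the introduction.

## 3 (Parameterized) Approximation Algorithms

For completeness, we first prove the upper bound that matches Theorem 1. It is the classical greedy bound for Knapsack, applied to all checkpoints at once.

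**Proposition 1.** *For $1|\mathrm{nr}=1|C_{\max}$, ordering the jobs by nonincreasing $p_j/a_j$ has additive error at most $p_{\max}-1$.*

*Proof.* Let $S^*$ meet the checkpoint $(u,b)$ in an optimal schedule. Let $S$ be the longest prefix of the sorted order with $A(S)\le b$, let $j$ be the next job, and put $\rho=p_j/a_j$. The set $S\cup\{j\}$ maximizes $P(\cdot)-\rho A(\cdot)$, and its size exceeds $A(S^*)$. Hence $P(S)+p_j>P(S^*)\ge u-g^*$. All these numbers are integers, so Lemma 1 gives the claim. ∎

For proportional jobs, this rule does not distinguish between orders. We show that half of its error can be saved.

**Theorem 3.** *There is an algorithm for $1|\mathrm{nr}=1,\,p_j=ca_j|C_{\max}$ with additive error $p_{\max}/2$ and running time $2^{O(a_{\max}^3)}\cdot|I|^{O(1)}$.*

We first compute a sequence of job sizes that meets the checkpoints but has slightly wrong multiplicities. We then show that a good schedule exists close to this sequence.

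### 3.1 Finding an Almost-Solution

Write $D=a_{\max}$, $e=\lfloor D/2\rfloor$, and $A=A(\mathcal J)\le nD$. Fix an integer delay $g$. A checkpoint $(u,b)$ asks for a prefix sum of the sizes in the *window* $[l,r]=[\lceil(u-g)/c\rceil,b]$. We assume that no window is empty, since otherwise $g<g^*$.

The *widened* window is $[l-e,r]$. An order that hits all widened windows is feasible with delay $g+ce\le g+p_{\max}/2$. If $r-l>e$, then the widened window has length at least $D$, and every order hits it. We discard these windows, so from now on $r-l\le e$.

A *route* is an increasing integer sequence from $0$ to $A$ with steps of size at most $D$. Its *type* $\tau\in\mathbb N^D$ counts the steps of each size. We use the same notation for pieces of routes. A route is *valid* if it hits all windows. Equivalently, it has no step $(x,x')$ with $x<l\le r<x'$ for a window $[l,r]$. Note that subdividing a step preserves validity. Let $\tau^*$ count the jobs of each size.

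The next lemma combines the standard Shapley–Folkman vertex argument with repeated halving. Alon and Graur [1] split necklaces in a similar way.

**Lemma 6.** *In time polynomial in $|I|$ and $D$, one can either conclude that no valid route has type $\tau^*$, or find a valid route $Y$ with $\|\tau(Y)-\tau^*\|_1\le3D\lceil\log_2A\rceil$.*

*Proof.* Valid routes are the $0$–$A$ paths in the acyclic digraph of permitted steps. The type extends linearly to flows. By linear programming, find a unit flow of type $\tau^*$. If there is none, then no valid route has this type.

We maintain a partition of $[0,A]$ into intervals, each with a unit flow between its endpoints. An interval is *settled* if its flow is a path. In each iteration, cut every unsettled interval at its rounded midpoint, subdividing all steps across that point. These steps carry at most one unit of flow, so each cut changes the total type by at most 3 in the $\ell_1$-norm.

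Next, consider the polytope of all choices of unit flows on the new intervals that preserve their total type. Move to a vertex of this polytope. There, at most $D$ of the flows are not paths. Indeed, a flow that is not a path can be perturbed in two opposite directions. Among $D+1$ such perturbations, some nontrivial linear combination would preserve the total type.

Each iteration thus makes at most $D$ cuts and adds polynomially many bits to the common denominator. Intervals of length 1 are settled, so $\lceil\log_2A\rceil$ iterations suffice. Concatenating the paths gives $Y$. ∎

### 3.2 Repairing an Almost-Solution

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov [10]: vectors in $\mathbb R^D$ of norm at most $\Gamma$ that sum to zero can be ordered so that all partial sums have norm at most $D\Gamma$. Its use for proximity bounds follows Eisenbrand and Weismantel [6].

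The difficulty here is that exchanging a piece of a route shifts everything after it. Many exchanges could therefore accumulate a large error. We choose the exchanges so that every combination of them stays within the widened windows.

**Lemma 7.** *Let $X$ and $Y$ be valid routes with $\|\tau(X)-\tau(Y)\|_\infty\le\rho$, and put $\Gamma=3D2^{D+1}+\rho$. There is a route $Z$ of type $\tau(X)$ that hits all widened windows and has the following property. The type of each initial piece of $Z$ is within $\ell_\infty$-distance*
$$\Lambda:=\Gamma(2D\Gamma+1)^D+3D$$
*of the type of some initial piece of $Y$.*

*Proof.* Merge the points of $X$ and $Y$ into one sorted list, placing the point of $X$ first in case of a tie. A *contact* is a pair of neighboring entries, one from each route, at distance at most $e$. List the contacts in order as $(x_k,y_k)$ for $0\le k\le m$, where $x_k\in X$ and $y_k\in Y$. Both coordinates are nondecreasing, from $(0,0)$ to $(A,A)$. Every window contains points of both routes and has length at most $e$, so it contains a contact.

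Suppose that entries of $Y$ lie between consecutive entries $x,x'$ of $X$. Since $x'-x\le D$, either the first of them forms a contact with $x$ or the last forms one with $x'$. So every point of $Y$ is within distance $D$ of both entries of some contact. As $Y$ has steps of size at most $D$, consecutive contacts differ by at most $3D$ in each coordinate.

For $k\in[m]$, let $v_k$ be the type of the piece of $X$ from $x_{k-1}$ to $x_k$, minus the type of the piece of $Y$ from $y_{k-1}$ to $y_k$. Then $\|v_k\|_\infty\le3D$. Put $\Delta_k=x_k-y_k\in[-e,e]$. For $F\subseteq[m]$, define
$$v(F)=\sum_{k\in F}v_k,\qquad\zeta^F_k=\sum_{j\in F,\ j\le k}(\Delta_j-\Delta_{j-1}).$$
Let $Z^F$ be the sequence that uses the steps of the $k$-th piece of $X$ for $k\in F$, and those of the $k$-th piece of $Y$ otherwise. It has type $\tau(Y)+v(F)$ and visits the points $y_k+\zeta^F_k$. Suppose that
$$-e\le\zeta^F_k\le\Delta_k\qquad\text{for all }k.\tag{10}$$
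Then $y_k+\zeta^F_k\in[y_k-e,x_k]$, so $Z^F$ hits every widened window. It remains to find a small set $F$ that satisfies (10) and $v(F)=\tau(X)-\tau(Y)$.

We use an elementary fact. A sequence of $2^s$ terms with at most $s$ distinct values contains two equal terms with no smaller term between them. This is clear if the minimum occurs twice. Otherwise, apply induction to the longer side of the minimum.

Start with $F=[m]$, for which $\zeta^F=\Delta$. While $|F|\ge2^{D+1}$, apply the fact to the values of $\zeta^F$ at the first $2^{D+1}$ elements of $F$. These values lie in $[-e,e]$, so at most $D+1$ of them are distinct. We obtain $k<k'$ in $F$ such that $\zeta^F_k=\zeta^F_{k'}$ and no value in between is smaller. Remove the *group* $F'=F\cap(k,k']$ from $F$.

The group has fewer than $2^{D+1}$ elements, and $\zeta^{F'}\ge0$ everywhere. The new sequence $\zeta^{F\setminus F'}=\zeta^F-\zeta^{F'}$ is constant on $[k,k']$ and unchanged elsewhere. Its values therefore remain in $[-e,e]$.

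The process ends with a set $F_0$ such that $|F_0|<2^{D+1}$ and $\zeta^{F_0}\ge-e$. The set $F_0$ and the groups partition $[m]$, and each group contributes a nonnegative sequence. Hence, if $F$ is the union of $F_0$ and *any* family of groups, then
$$-e\le\zeta^{F_0}\le\zeta^F\le\zeta^{[m]}=\Delta,$$
which is (10).

The vectors $v(F')$ of all groups sum to $v^*=\tau(X)-\tau(Y)-v(F_0)$. Each of them, as well as $v^*$, has $\ell_\infty$-norm at most $\Gamma$. Choose a smallest family of groups whose vectors sum to $v^*$. Append $-v^*$ and order the vectors by the Steinitz lemma.

The nonempty partial sums are pairwise distinct. Otherwise, the vectors would split into two nonempty zero-sum parts, and the part without the appended vector could be dropped. So there are at most $(2D\Gamma+1)^D$ vectors.

The union $F$ of $F_0$ and the chosen groups thus satisfies $v(F)=\tau(X)-\tau(Y)$ and $|F|\le2^{D+1}(2D\Gamma+1)^D$. Take $Z=Z^F$. Each exchanged piece changes the types of later initial pieces by at most $3D$, and an unfinished piece contributes at most $3D$ more. The total is at most $3D(|F|+1)\le\Lambda$. ∎

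*Proof of Theorem 3.* For a given integer $g$, apply Lemma 6. Report failure if a window is empty or no route $Y$ is returned. Otherwise, set $\rho=3D\lceil\log_2A\rceil$ and take $\Lambda$ from Lemma 7.

Build a digraph whose vertices are the vectors $z\in\mathbb N^D$ with $z\le\tau^*$ that are within $\ell_\infty$-distance $\Lambda$ of the type of an initial piece of $Y$. A vector $z$ represents the position $\sum_i iz_i$. An arc increases one coordinate by 1, provided that the corresponding step does not jump over a widened window. Search for a path from $0$ to $\tau^*$, and report failure if there is none.

Such a path is an order of the jobs that hits all widened windows. It is therefore feasible with delay $g+p_{\max}/2$. If $g\ge g^*$, then an optimal order gives a valid route $X$ of type $\tau^*$, and a path exists by Lemma 7.

By binary search in $[0,u_q]$, find a successful $g$ such that $g=0$ or the procedure fails for $g-1$. Then $g\le g^*$, which proves the error bound.

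The digraph has at most $(A+1)(2\Lambda+1)^D=A\cdot(2^D+\log n)^{O(D^2)}$ vertices. Since $(\log n)^s\le s^{O(s)}n$, this is at most $2^{O(D^3)}n^{O(1)}$. ∎

## 4 Conclusion

With one resource and an unbounded number of supply dates, the best additive error attainable in polynomial time is $p_{\max}$, up to a factor arbitrarily close to 1, unless $\mathrm P=\mathrm{NP}$. Sorting the jobs attains it. For proportional jobs and fixed-parameter time in $a_{\max}$, the best constant lies between $1/9$ and $1/2$, unless $\mathrm{FPT}=\mathrm W[1]$. We have not determined it.

Two further questions separate the two assumptions of Theorem 3. Can the error $p_{\max}/2$ be achieved for proportional jobs in polynomial time? And can any constant below 1 be achieved for arbitrary jobs in fixed-parameter time with respect to $a_{\max}+p_{\max}$? Theorem 1 excludes neither, since its jobs are not proportional and its numbers are not bounded by a parameter.
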